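# Minimax Estimation of Large Spatial Covariance Matrices under Pairwise and $r$-wise Time Dependence Conditions, with Application to Variable Clustering and Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rates for high dimensional time series are often derived from dependence conditions imposed on two series at a time. This paper studies what can be learned under such conditions. Consider a stationary sub-Gaussian panel with $J$ series and $T$ dates, bounded variances, and covariance eigenvalues bounded below. Let every pair of series have dependence level (fractional cover number) at most $\chi$, with $n=T/\chi\ge\log J$. For every target and every class of sufficiently sparse covariance matrices, the minimax error lies, up to constants, between the entrywise moduli of continuity at scales $n^{-1/2}$ and $(\log J/n)^{1/2}$. The lower bound holds even when every pair of series is exactly i.i.d. We then let the condition cover any $r$ series, for well-conditioned covariances. With unknown clusters of size at most $m$, the minimax operator norm rate is $m\{\log J/(rn)\}^{1/2}$, provided that $2\le r\le m$, $J\ge m^{C}$ and this rate is at most one. For $k$-sparse regression with independent Gaussian errors, $2\le r\le k/2$ and $J\ge k^{Cr}$, there is a threshold at $n\asymp k^2\log J/r$. Above it the Lasso has its i.i.d. rate, and below it no estimator is uniformly consistent.

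*Keywords*: Time Series, Covariance Estimation, Minimax Rate, Limited Independence, Thresholding, Variable Clustering

*JEL classification*: C13, C14, C32, C55

## 1 Introduction

### 1.1 Large Spatial Covariance Matrix and Time Dependence

Macroeconomic and financial panels contain many series observed on comparatively few dates. Their spatial (cross-sectional) covariance matrix $\Sigma$ determines portfolio risk, principal components and linear predictors. For independent observations, the theory of its estimation is well developed; see Bickel and Levina (2008a,b), Cai, Zhang and Zhou (2010) and Cai and Zhou (2012).

Two kinds of assumptions carry this theory over to time series. One kind gives the whole vector process a structure. Examples are a causal representation (Chen, Xu and Wu, 2013), joint Gaussianity (Basu and Michailidis, 2015) and joint $\beta$-mixing (Wong, Li and Tewari, 2020).

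The other kind concerns one pair of series at a time. Song (2011) restricts the time dependence of each scalar sequence $\{X_{ti}X_{tj}\}_t$. For hard thresholding he obtains the rate $c_0(\chi\log J/T)^{(1-q)/2}$, where $(q,c_0)$ describes sparsity and $\chi$ is the dependence level. Babii, Ghysels and Striaukas (2021) likewise place their mixing conditions on pairwise products. Such assumptions are attractive because they do not ask a $J$-dimensional process to mix.

Proofs under pairwise assumptions pass through the largest entrywise error of the sample covariance matrix. For i.i.d. vectors this route is wasteful. It asks for $T\gg J^2$ where $T\gg J$ suffices, and it gives a suboptimal rate for bandable matrices. Does this loss come from the proofs or from the assumption? That is our first question.

### 1.2 Relation with Variable Clustering and Model Construction

In Song's screen-cluster-estimate (SCE) approach, the estimated matrix is used to screen the predictors, to cluster them and to build a regression model. Screening involves two series at a time, but the other steps involve many at once. In the same way, the Lasso theory of Babii et al. (2021, Assumption 2.4) needs $T$ of order $k^2\log J$ for $k$ active predictors, against $k\log J$ for i.i.d. data. How many series must the dependence condition cover before clustering and regression regain their usual accuracy? That is our second question.

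The paper makes two contributions. *First*, under pairwise conditions the entrywise route is optimal, up to a factor $\sqrt{\log J}$ in the entrywise scale. This holds for every target over every sufficiently sparse class with bounded variances and eigenvalues bounded below (Theorem 3.1). Several bounds that are loose for i.i.d. vectors become exact minimax rates, in the ranges listed in Corollary 5.1. One of them is the original banding rate of Bickel and Levina (2008a).

*Second*, a condition on any $r$ series multiplies the effective sample size for clustering and regression by a factor of exact order $r$ (Theorems 4.1 and 4.2). Here the covariance is well conditioned. We need $r\le m$ and $J\ge m^C$ for clusters of size $m$, and $r\le k/2$ and $J\ge k^{Cr}$ for $k$ active predictors.

Several earlier ideas enter the argument. Moduli of continuity as a description of minimax risk come from Donoho and Liu (1991). Alon, Goldreich and Mansour (2003) and O'Donnell and Zhao (2018) repair nearly $r$-wise independent bits into exactly $r$-wise independent ones, the latter by duality and hypercontractivity. Lemma 7.4 follows that strategy with entire time series in place of bits, using a square function inequality of the type due to Bourgain (1980). Alon and Nussboim (2008) show that limited independence permits atypical structures in random graphs.

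The scale $k^2$ is also the conjectured computational barrier for sparse principal components (Berthet and Rigollet, 2013). Searching over $r$-subsets lowers that barrier by a factor $r$ (Ding, Kunisky, Wein and Bandeira, 2024). Hsieh et al. (2026) derive the failure of particular tests from low-degree bounds. Our lower bounds concern a larger statistical model and apply to all estimators.

Section 2 fixes the notation and Section 3 states the general results. Section 4 treats the three SCE steps, Section 5 works out four examples and Section 6 concludes. Complete proofs are in the appendix.

## 2 Large Spatial Covariance Matrices under $r$-wise Conditions

For a symmetric matrix $\Delta$, let $\|\Delta\|$ be the operator norm and $|\Delta|_\infty$ the largest absolute entry. Let $\Delta_I$ be the principal submatrix on $I$, and $\operatorname{abs}\Delta=[\,|\Delta_{ij}|\,]$. Then $\|\Delta\|\le\|\operatorname{abs}\Delta\|\le\max_i\sum_j|\Delta_{ij}|$. Fix $\kappa\ge2$ and define
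$$
\mathcal S=\{\Sigma:\lambda_{\min}(\Sigma)\ge1/\kappa,\ \max_i\sigma_{ii}\le\kappa\},\qquad
\mathcal W=\{\Sigma\in\mathcal S:\|\Sigma\|\le\kappa\},
$$
$$
\mathcal U(q,c_0)=\Big\{\Sigma\in\mathcal S:\max_i\sum_j|\sigma_{ij}|^q\le c_0\Big\},\qquad0\le q<1,
$$
with $0^0=0$. The class $\mathcal S$ allows strong common factors.

We measure time dependence as Janson (2004) and Song (2011) do. A *proper fractional cover* of random elements $V_1,\dots,V_T$ consists of sets of dates $\mathcal T_l$ and weights $w_l\ge0$. Each family $\{V_t\}_{t\in\mathcal T_l}$ must be independent, and $\sum_{l:t\in\mathcal T_l}w_l\ge1$ for every $t$. The *fractional cover number* is the least possible $\sum_lw_l$.

Let $2\le r\le J$ and $1\le\chi\le T$ be integers, and let $M$ exceed a sufficiently large absolute constant.

**ASSUMPTION 2.1.**

- **A1** The process $\{X_t\}$ in $\mathbb R^J$ is strictly stationary, with mean zero and covariance $\Sigma$.
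- **A2** $\mathbb E\exp\{(u^\top X_t)^2/(M^2u^\top\Sigma u)\}\le2$ for all $u\ne0$.
- **A3** For every set $I$ of at most $r$ series, $X_{1,I},\dots,X_{T,I}$ have fractional cover number at most $\chi$.

Write $\mathcal P_r(\Sigma)$ for the resulting set of laws of $(X_1,\dots,X_T)$. For $r=2$, A3 implies Song's cover condition on the products. For $\chi=1$, it says that any $r$ series are jointly i.i.d. over time.

Put $n=T/\chi$, and assume $n\ge\log J$ throughout. The positive constants $c,C$ depend only on $\kappa$ and $M$ unless stated otherwise.

A *target* is any map $\psi$ from a class $\Theta\subset\mathcal S$ to a metric space with distance $d$. Its minimax error is
$$
\mathcal R_r(\Theta,\psi)=\inf\Big\{\rho:\ \text{some }\hat\psi\text{ has }P\{d(\hat\psi,\psi(\Sigma))\le\rho\}\ge\tfrac23\ \text{ for all }\Sigma\in\Theta,\ P\in\mathcal P_r(\Sigma)\Big\}.
$$
We write $\mathcal R_r(\Theta)$ when the target is $\Sigma$ in operator norm. Finally, let $\hat\Sigma=T^{-1}\sum_tX_tX_t^\top$ and $\hat D=\hat\Sigma-\Sigma$.

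**LEMMA 2.1.** *Let $P\in\mathcal P_r(\Sigma)$, where either $\Sigma\in\mathcal W$, or $r=2$ and $\Sigma\in\mathcal S$. Then $\mathbb E\hat D_{ij}^2\le C/n$. If $r\log J\le2n$, then with probability at least $1-J^{-2}$,*
$$
\max_{|I|\le r}\|\hat D_I\|\le C\sqrt{\frac{r\log J}{n}},\qquad
|v^\top\hat Dv|\le C\sqrt{\frac{r\log J}{n}}\Big(\|v\|_2^2+\frac{\|v\|_1^2}{r}\Big)\ \text{ for all }v.\tag{1}
$$

## 3 Minimax Properties

### 3.1 Interplay Between Pairwise Dependence and the Attainable Rate

The entrywise modulus of continuity of the target is
$$
\omega(\delta)=\sup\{d(\psi(\Sigma),\psi(\Sigma')):\Sigma,\Sigma'\in\Theta,\ |\Sigma-\Sigma'|_\infty\le\delta\}.
$$
Let $\omega(\delta,\eta)$ be the same supremum with the added constraint $\|\operatorname{abs}(\Sigma-\Sigma')\|\le\eta$.

**THEOREM 3.1 (The entrywise modulus governs the minimax error).** *There are constants $c\le1$ and $C$ such that, for every class $\Theta\subset\mathcal S$ and every target $\psi$,*
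$$
\frac12\,\omega\Big(\frac c{\sqrt n},\,c\Big)\ \le\ \mathcal R_2(\Theta,\psi)\ \le\ \omega\Big(C\sqrt{\frac{\log J}{n}}\Big).\tag{2}
$$
*The added constraint can be removed in two cases.*

*(a) If $\Theta\subset\mathcal U(q,c_0)$ and $2c_0n^{-(1-q)/2}\le c$, the left side of (2) equals $\frac12\omega(c/\sqrt n)$.*

*(b) Suppose that $\Theta$ is convex, $\|\operatorname{abs}\Sigma\|\le\kappa$ on $\Theta$, and $\psi$ is linear with values in a normed space. Then, for constants $c',C'>0$,*
$$c'\,\omega(n^{-1/2})\le\mathcal R_2(\Theta,\psi)\le C'\sqrt{\log J}\;\omega(n^{-1/2}).$$

Condition (a) eventually holds whenever Song's thresholding rate tends to zero. In that regime the statistical problem reduces to a deterministic one. The data identify an entrywise box around $\Sigma$, and no estimator can count on errors in different entries to average out.

The next result supplies the logarithm when a perturbation can occupy many positions.

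**THEOREM 3.2 (Many positions).** *Let $N\ge2$, and let $\Sigma_0$ and $\Sigma_0+\Delta_a$, $1\le a\le N$, belong to $\mathcal S$. Suppose that the $\Delta_a$ have zero diagonals and pairwise disjoint sets of nonzero entries, and that*
$$
|\Delta_a|_\infty\le c\sqrt{\frac{\log N}{n}},\qquad\|\operatorname{abs}\Delta_a\|\le c,\qquad\Big\|\sum_a\operatorname{abs}\Delta_a\Big\|\le c\sqrt N .
$$
*Then there are $P_a\in\mathcal P_2(\Sigma_0+\Delta_a)$ such that every rule $\hat a$ satisfies $\min_aP_a(\hat a=a)\le0.6$.*

Both theorems rest on one construction. We prescribe a separate law for the entire history of each product $X_{ti}X_{tj}$, and realize all these laws in a single panel (Lemma 7.2). With probability $0.9$ the panel follows a law that is symmetric between two hypotheses. The remaining probability restores, for all pairs at once, exactly the required i.i.d. law.

### 3.2 Conditions on $r$ Series and Cross Validation

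Theorem 3.1 does not extend to $r=4$. If $r\ge4$ and $\chi=1$, the covariances across dates in $\operatorname{Var}(w^\top\hat\Sigma w)$ involve at most four series and therefore vanish. So $w^\top\Sigma w$ is estimated at its i.i.d. rate. Nevertheless, a spurious pattern can still appear at an unknown position.

Let $2\le r\le k$, and let $A_0\subset\{1,\dots,J\}$ have either $0$ or $k$ elements. A *pattern* is a symmetric matrix $H$ indexed by $A_0$ and by $k$ further *free* labels. We require that $\|H\|\le1$ and that $H$ vanishes on the diagonal and on $A_0\times A_0$. Let $A$ be a uniformly random injection of the free labels into the complement of $A_0$. Write $H^A$ for the $J\times J$ matrix obtained by placing $H$ accordingly, with zeros elsewhere. Our dimension condition is
$$
J\ge k^{C}\ \text{ if }A_0=\varnothing,\qquad J\ge k^{Cr}\ \text{ if }|A_0|=k,\tag{3}
$$
with $C$ a sufficiently large absolute constant.

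**THEOREM 3.3 (White noise can imitate a pattern).** *Suppose that (3) holds and*
$$|H|_\infty\le\min\Big\{\frac1{2r},\ c\sqrt{\frac{\log J}{rT}}\Big\}.$$
*There is a process satisfying A1 and A2 in which any $r$ series are independent standard Gaussian white noises, and which has the following property. The law of $(X_1,\dots,X_T)$ is within total variation distance $0.04$ of $\mathbb E_A\,\mathrm N(0,\mathrm{Id}+H^A)^{\otimes T}$.*

The true covariance here is the identity. Yet a procedure that reports the pattern with probability $0.9$ when it is real will report it with probability at least $0.86$ on this panel. This includes cross validation on consecutive segments, because the spurious pattern persists from the training segment into the validation segment.

## 4 The Screen - Cluster - Estimate Steps under $r$-wise Conditions

### 4.1 Screen

Lemma 2.1 with $r=2$ gives $|\hat D|_\infty\le C\sqrt{\log J/n}$. Screening by covariance with the response therefore has its usual accuracy under pairwise conditions. The other two steps are sensitive to $r$.

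### 4.2 Cluster

Let $\mathcal B_m$ consist of the matrices in $\mathcal W$ that become block diagonal, with blocks of size at most $m$, after an unknown permutation of the variables.

**THEOREM 4.1 (The rate for unknown clusters).** *Suppose that $2\le r\le m$, $J\ge m^C$ and $m^2\log J\le rn$. Then*
$$
c\,m\sqrt{\frac{\chi\log J}{rT}}\ \le\ \mathcal R_r(\mathcal B_m)\ \le\ C\,m\sqrt{\frac{\chi\log J}{rT}} .
$$
*The upper bound is attained by a minimizer of $\max_{|I|\le m}\|(\Sigma'-\hat\Sigma)_I\|$ over $\Sigma'\in\mathcal B_m$. This estimator uses neither $r$ nor $\chi$.*

Hard thresholding has error of order at most $m\sqrt{\log J/n}$ on $\mathcal B_m$. The best use of the cluster structure improves this bound by a factor of order $\sqrt r$. For fixed $r$, thresholding is therefore rate optimal. The familiar order $\sqrt{m\log J/n}$ requires a condition that covers a constant fraction of a cluster.

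### 4.3 Estimate

The simplest model that SCE can construct is
$$
y_t=\beta^\top X_t+\varepsilon_t ,
$$
where $\beta$ has at most $k$ nonzero entries. Let the errors be i.i.d. $\mathrm N(0,\sigma^2)$, $\sigma>0$, and independent of the whole design.

**THEOREM 4.2 (The sample size threshold for sparse regression).** *Let $2\le r\le k/2$.*

*(a) Suppose that $n\ge Ck^2\log J/r$ and that the design has a law in $\mathcal P_r(\Sigma)$ with $\Sigma\in\mathcal W$. With probability at least $1-2J^{-2}$, the Lasso with penalty $\mu=C\sigma\sqrt{\log J/T}$ satisfies $\|\hat\beta-\beta\|_2\le6\kappa\mu\sqrt k$.*

*(b) Suppose that $n\le ck^2\log J/r$ and $J\ge k^{Cr}$. For every $\sigma$ and every estimator $\hat\beta$, there are a design law in $\mathcal P_r(\mathrm{Id})$ and a $k$-sparse unit vector $\beta$ with*
$$P(\|\hat\beta-\beta\|_2\ge1/\sqrt2)\ge0.45 .$$

Song (2011) motivates SCE partly by the failure of restricted eigenvalue conditions under near-collinearity. In (b) the predictors are uncorrelated in the population. Still, with high probability $2k$ of them are *exactly* collinear in the sample.

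For $r=2$ and $\chi=1$, all sequences $X_{ti}X_{tj}$ and $\varepsilon_tX_{tj}$ in this example are i.i.d. Hence, once $J$ exceeds a fixed power of $k$, a requirement $T\gtrsim k^2\log J$ cannot be dropped under the dependence assumption of Babii et al. (2021, Assumption 2.1).

## 5 Application

We apply Section 3.1 to four standard problems. The last column lists the known rates attainable from $n$ i.i.d. sub-Gaussian vectors.

**COROLLARY 5.1.** *Up to constant factors, $\mathcal R_2$ has the values in the middle column. The loss is the operator norm, except in (ii), where it is the absolute error.*

| Problem | Pairwise conditions | I.i.d. vectors |
|---|---|---|
| (i) No structure | $\min(1,J/\sqrt n)$ | $\min(1,\sqrt{J/n})$ |
| (ii) Portfolio variance | $\lVert w\rVert_1^2/\sqrt n$ | $\lVert w\rVert_2^2/\sqrt n$ |
| (iii) Known clusters | $m\sqrt{\log J/n}$ | $\sqrt{(m+\log J)/n}$ |
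| (iv) Bandable matrices | $(\log J/n)^{\alpha/(2\alpha+2)}$ | $n^{-\alpha/(2\alpha+1)}+\sqrt{\log J/n}$ |

*The problems are defined as follows.*

- *(i) $\Theta=\mathcal W$.*
- *(ii) $\Theta=\mathcal W$ and $\psi(\Sigma)=w^\top\Sigma w$, where the given vector $w$ has at most $\sqrt n$ nonzero entries.*
- *(iii) $\Theta$ consists of the matrices in $\mathcal W$ that are block diagonal for a given partition into blocks of size $m\ge2$. We assume $m^2\le\min(J,n/\log J)$.*
- *(iv) $\Theta$ consists of the matrices in $\mathcal W$ with $\max_i\sum_{j:|i-j|>l}|\sigma_{ij}|\le l^{-\alpha}$ for all $l\ge1$. We assume $C\log J\le n\le J$, and constants may depend on $\alpha>0$.*

Row (ii) matches the dependence on gross exposure in the bound of Fan, Zhang and Yu (2012). Row (iii) shows that even the true clusters, if supplied, do not improve on the thresholding rate. Row (iv) is the rate of Bickel and Levina (2008a). Cai, Zhang and Zhou (2010) improved it for i.i.d. vectors, but no improvement is possible when only pairs of series are known to be i.i.d.

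## 6 Concluding Remarks and Discussions

A time dependence condition has both a level $\chi$ and a number $r$ of series that it covers. In Theorems 4.1 and 4.2 these enter through the single quantity $rT/\chi$.

*Other Measures of Dependence*

For $\chi=1$, the pairs in our constructions are i.i.d. on the whole time axis. They satisfy pairwise $\alpha$-, $\beta$- and $\tau$-mixing conditions with all coefficients zero. The upper bound in (2) uses only $|\hat D|_\infty\le C\sqrt{\log J/n}$. Thus (2) holds with $n=T$ under any pairwise mixing assumption that yields this inequality with probability $2/3$.

*Scope of the Lower Bounds*

The constructions are worst cases, and they are not jointly Gaussian. For a jointly Gaussian process, i.i.d. pairs imply i.i.d. vectors. The results show that faster rates need some further assumption on the joint process.

*Remaining Questions*

We have not determined the rate for known clusters when $r\ge3$, or the regression threshold when $r\gg\log J/\log k$. For a general class, (2) also leaves a gap of $\sqrt{\log J}$ in the scale. Rows (i) and (iii) of Corollary 5.1 show that either end can be the correct one.

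## 7 Appendix

**Proof of Lemma 2.1.** Let $u$ be a unit vector with at most $r$ nonzero entries. In both cases $u^\top\Sigma u\le2\kappa$. So $V_t=(u^\top X_t)^2-u^\top\Sigma u$ is centered, with sub-exponential norm at most $C$.

Take a proper fractional cover of total weight at most $\chi$. By splitting weights and deleting dates from sets, we may assume that every date has weight exactly one. Then $\sum_lw_l|\mathcal T_l|=T$. The inequalities of Minkowski, Bernstein and Cauchy-Schwarz give, for $p\ge2$,
$$
\|u^\top\hat Du\|_{L^p}\le\frac CT\sum_lw_l\big(\sqrt{p|\mathcal T_l|}+p\big)\le C\big(\sqrt{p/n}+p/n\big).
$$
The case $p=2$ and polarization give the first claim.

Next take $p=7r\log J$ and apply Markov's inequality. A union bound over $1/4$-nets of the $r$-dimensional coordinate spheres, with at most $(9J)^r$ points in total, gives the first part of (1).

For the second part, sort the entries of $v$ by magnitude and cut them into consecutive pieces $v_1,v_2,\dots$ of size $s=\lfloor r/2\rfloor$. Then $\sum_l\|v_l\|_2\le\|v\|_2+\|v\|_1/\sqrt s$. Each term $v_l^\top\hat Dv_{l'}$ involves at most $r$ coordinates, and summing these terms finishes the proof. $\square$

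The lower bounds are built on finite arrays. Put $\nu=\lceil50n\rceil\le51n$. Call a random $\nu\times J$ array *$r$-regular for $\Sigma$* if two conditions hold:

- each row has mean zero and covariance $\Sigma$, and satisfies A2 with an absolute constant in place of $M$;
- the rows restricted to any $r$ columns are i.i.d.

**LEMMA 7.1 (From arrays to stationary panels).** *Every $r$-regular array for $\Sigma$ yields a law in $\mathcal P_r(\Sigma)$. With probability at least $0.98$, the observed panel consists of rows of that array, selected by an independent mechanism that does not depend on the law of the array.*

**Proof.** Stack independent copies of the array in both directions, with the original in rows $1,\dots,\nu$. Let $U$ be independent and uniform on $\{0,\dots,\nu\chi-1\}$, and let $X_t$ be row $\lceil(t+U)/\chi\rceil$. The uniform shift gives strict stationarity, and the moment conditions pass to mixtures.

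Fix $|I|\le r$ and a residue class of dates modulo $\chi$. Given $U$, the corresponding $X_{t,I}$ are i.i.d. with a law that does not depend on $U$. They are therefore i.i.d. unconditionally, which proves A3.

Only the original array is observed when $U\le\nu\chi-T$. This event has probability at least $1-n/\nu\ge0.98$. $\square$

Consequently, a bound on the success probability of all randomized rules based on the array holds for the panel after adding $0.02$.

**LEMMA 7.2 (Prescribing every pair).** *Let $W$ be symmetric and entrywise nonnegative, with zero diagonal and $\|W\|\le1/2$. For $i<j$, let $p_{ij}$ be a positive probability mass function on $\{\pm1\}^\nu$. Suppose that flipping one coordinate changes $\log p_{ij}$ by at most $2W_{ij}$. Then there is an array $B\in\{\pm1\}^{\nu\times J}$ such that, for all $i<j$ and $x,z\in\{\pm1\}^\nu$,*
$$
P(B_{ti}=x_t,\ B_{ti}B_{tj}=z_t\text{ for all }t)=2^{-\nu}p_{ij}(z).\tag{4}
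$$
*Each row satisfies $\mathbb E\exp(u^\top B_t)\le\exp(5\|u\|_2^2)$.*

**Proof.** Generate the rows in order. Given the first $t-1$ rows, let $m_{ij}$ be the mean of $z_t$ under $p_{ij}$, conditional on $z_s=B_{si}B_{sj}$ for $s<t$. The conditional odds lie between $e^{-2W_{ij}}$ and $e^{2W_{ij}}$, so $|m_{ij}|\le W_{ij}$.

Let $\Gamma$ have unit diagonal and off-diagonal entries $\sin(\pi m_{ij}/2)$. Entrywise domination gives $\|\Gamma-\mathrm{Id}\|\le(\pi/2)\|W\|\le\pi/4$. Thus $\Gamma$ has spectrum in $[1/5,2]$. Draw $G\sim\mathrm N(0,\Gamma)$ and set $B_t=\operatorname{sign}(G)$.

By the arcsine formula, $B_{ti}B_{tj}$ has conditional mean $m_{ij}$. By the symmetry of $G$, the sign $B_{ti}$ is conditionally uniform and independent of this product. This conditional law depends on the past only through the products of the same pair. Multiplying over $t$ proves (4).

For the last claim, condition on the past and write $G=G'+G''/\sqrt5$, where $G''$ is standard Gaussian and independent of $G'$. Given $G'$, the signs are independent, with means $f(G'_j)$ for an odd $2$-Lipschitz function $f$. Hoeffding's lemma and Gaussian concentration give
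$$
\mathbb E e^{u^\top B_t}\le e^{\|u\|_2^2/2}\,\mathbb E e^{\sum_ju_jf(G'_j)}\le e^{\|u\|_2^2/2+4\|u\|_2^2}.\qquad\square
$$

**LEMMA 7.3.** *There is an absolute constant $c_1>0$ with the following property. Let $H_1,\dots,H_N$, $N\ge2$, be symmetric with zero diagonals and disjoint supports. Suppose that*
$$
\nu|H_a|_\infty^2\le c_1\log N,\qquad\|\operatorname{abs}H_a\|\le c_1,\qquad\Big\|\sum_a\operatorname{abs}H_a\Big\|\le c_1\sqrt N .
$$
*Then there are laws $P_a$ of sign arrays, $2$-regular for $\mathrm{Id}+H_a$, such that $N^{-1}\sum_aP_a(\hat a=a)\le0.55$ for every randomized rule.*

**Proof.** *Step 1: one pair.* Let $p_h$ be the law of $\nu$ i.i.d. signs with mean $h$, where $|h|\le c_1$ and $\nu h^2\le c_1\log N$. Define
$$
\ell=\frac{p_h}{p_0},\qquad\tau=1+\frac{\sqrt N}{100},\qquad\zeta=\mathbb E_{p_0}\min(\ell,\tau),\qquad q_h=\frac{p_0\min(\ell,\tau)}{\zeta}.
$$
Since $(x-s)_+\le x^2/(4s)$ for $s>0$,
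$$
1-\zeta=\mathbb E_{p_0}(\ell-\tau)_+\le\frac{(1+h^2)^\nu-1}{4(\tau-1)}\le\frac{25(N^{c_1}-1)}{\sqrt N}\le0.01
$$
for all $N\ge2$, when $c_1$ is small. Now set
$$
f_h=10p_h-9q_h,\qquad g_h=p_0-\frac{9(q_h-p_0)}{N-1}.
$$
Both functions sum to one. They are positive because
$$
\frac{f_h}{p_h}=10-\frac9\zeta\min\Big(1,\frac\tau\ell\Big)\ge\frac{10}{11},\qquad
\frac{g_h}{p_0}\ge1-\frac{9(\tau/\zeta-1)}{N-1}\ge1-\frac1{11(\sqrt N-1)}\ge\frac12 .
$$

Flipping one coordinate changes $\log\ell$ by at most $3|h|$. Hence it changes $\min(1,\tau/\ell)$ by at most $3|h|$, and $\min(\ell,\tau)$ by at most $3\tau|h|$. By the lower bounds just displayed, a flip changes $\log q_h$ and $\log f_h$ by at most $C|h|$. It changes $\log g_h$ by at most $C|h|/\sqrt N$. Here $C$ is absolute.

*Step 2: all pairs.* For a pair in the support of some $H_b$, let $h$ be its entry there. We use Lemma 7.2 to construct two kinds of laws.

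- For $a\ne b$, the law $Q_{ab}=Q_{ba}$ assigns $q_h$ to pairs in the support of $H_a$ or $H_b$, and $p_0$ to all others.
- The law $R_a$ assigns $f_h$ to pairs in the support of $H_a$, $g_h$ to pairs in the support of any other $H_b$, and $p_0$ to all others.

The corresponding matrices $W$ are $C(\operatorname{abs}H_a+\operatorname{abs}H_b)$ and $C\operatorname{abs}H_a+CN^{-1/2}\sum_b\operatorname{abs}H_b$. Both have norm at most $1/2$ for small $c_1$. Define
$$
P_a=\frac{0.9}{N-1}\sum_{b\ne a}Q_{ab}+0.1R_a .
$$
Under $P_a$, a pair in the support of $H_a$ has product law $0.9q_h+0.1f_h=p_h$. A pair in the support of another $H_b$ has product law
$$0.9\Big(p_0+\frac{q_h-p_0}{N-1}\Big)+0.1g_h=p_0 .$$
All remaining pairs have product law $p_0$. By (4), every pair of columns is i.i.d. over rows, with the required correlation. The sub-Gaussian bound passes to the mixture, so $P_a$ is $2$-regular.

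Finally, $Q_{ab}(\hat a=a)+Q_{ba}(\hat a=b)\le1$. The average success probability is therefore at most $0.45+0.1$. $\square$

**Proof of Theorem 3.1.** For the upper bound, choose $\tilde\Sigma$ from a countable dense subset of $\Theta$, minimizing $|\tilde\Sigma-\hat\Sigma|_\infty$ up to $n^{-1/2}$. Then $|\tilde\Sigma-\Sigma|_\infty\le2|\hat D|_\infty+n^{-1/2}$. Lemma 2.1 shows that $\psi(\tilde\Sigma)$ attains the bound.

For the lower bound, let $\delta=c/\sqrt n$, and let $\Sigma,\Sigma'$ be admissible in the definition of $\omega(\delta,c)$. Write $\Sigma'-\Sigma=\Delta+\Lambda$, where $\Lambda$ is its diagonal part. Put $\lambda=1/(3\kappa)$. For small $c$, Lemma 7.3 applies with $N=2$, $H_1=0$ and $H_2=\Delta/\lambda$. Let $B$ be the resulting array, and form the rows
$$
\sqrt\lambda\,B_t+\sqrt\lambda\,(\mathrm{Id}+\xi_t\Lambda/\delta)^{1/2}G_t+Z_t .
$$
Here $G_t\sim\mathrm N(0,\mathrm{Id})$, $Z_t\sim\mathrm N(0,\Sigma-2\lambda\,\mathrm{Id})$ and the signs $\xi_t$ are i.i.d. sequences, independent of each other and of $B$. The mean of $\xi_t$ is $0$ under the first hypothesis and $\delta/\lambda$ under the second.

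The two covariances are $\Sigma$ and $\Sigma'$. In direction $u$, each summand has sub-Gaussian norm at most an absolute multiple of $(u^\top\Sigma u)^{1/2}$. Also $\Sigma\preceq2\Sigma'$ for small $c$. Both arrays are thus $2$-regular.

The two laws of $(\xi_t)_{t\le\nu}$ have chi-square divergence $(1+\delta^2/\lambda^2)^\nu-1$. For small $c$ their total variation distance is at most $0.05$. By Lemmas 7.3 and 7.1, every test based on the panel has average success probability at most $0.55+0.05+0.02<2/3$. Hence $\mathcal R_2\ge d(\psi(\Sigma),\psi(\Sigma'))/2$, which proves (2).

In case (a), $|\Sigma-\Sigma'|_\infty\le\delta$ implies that the absolute row sums of $\Sigma-\Sigma'$ are at most $2c_0\delta^{1-q}\le c$.

In case (b), replace $\Sigma'$ by $\Sigma+s(\Sigma'-\Sigma)$. The choice $s=c/(2\kappa)$ gives $\omega(c/\sqrt n,c)\ge s\,\omega(n^{-1/2})$. The choice $s=1/L$ gives $\omega(L\delta)\le L\omega(\delta)$ for all $L\ge1$ and $\delta>0$. $\square$

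**Proof of Theorem 3.2.** Apply Lemma 7.3 with $H_a=\Delta_a/\lambda$, where $\lambda=1/(3\kappa)$. Use the rows $\sqrt\lambda B_t+Z_t$, where the $Z_t$ are i.i.d. $\mathrm N(0,\Sigma_0-\lambda\,\mathrm{Id})$ and independent of $B$. As above, this array is $2$-regular for $\Sigma_0+\Delta_a$. The law of $Z$ does not depend on $a$. Lemma 7.1 then bounds the average success probability by $0.57$. $\square$

For the $r$-wise results, let $P$ be a product probability measure on $J$ coordinates. A bounded function $F$ has Hoeffding components
$$F_I=\sum_{I'\subset I}(-1)^{|I\setminus I'|}\,\mathbb E_P(F\mid x_{I'}).$$

**LEMMA 7.4 (Exact repair of $r$-wise marginals).** *Let $Q$ be a law whose marginals on at most $r$ coordinates have bounded densities with respect to those of $P$. Let $q_I$ be the component indexed by $I$ of the marginal density on $I$. Suppose that*
$$
\sum_{1\le|I|\le r}r^{5|I|}\|q_I\|_\infty^2\le\epsilon^2 .
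$$
*Then there is a law $R$ with the same $r$-wise marginals as $P$, such that $\mathrm{TV}(R,Q)\le30\epsilon$ and $R\le Q+60\epsilon P$.*

**Proof.** Let $F$ be a sum of bounded functions of at most $r$ coordinates each. We first prove
$$
\mathbb E_P\Big(\sum_Ir^{-5|I|}F_I^2\Big)^{1/2}\le30\,\mathbb E_P|F|.\tag{5}
$$

For $\rho\in[0,1]^J$, the function $\sum_IF_I\prod_{j\in I}\rho_j$ is an average of conditional expectations of $F$. Its $L^1$ norm is therefore at most $\mathbb E_P|F|$.

Fix $s\in\{\pm1\}^J$. Put $\rho_j=r^{-2}$ when $s_j=1$, and $\rho_j=z$ otherwise. This gives an $L^1$-valued polynomial in $z$ of degree at most $r$, bounded in norm by $\mathbb E_P|F|$ on $[0,1]$. By Chebyshev's extremal inequality, a real polynomial of degree at most $r$ that is bounded by one on $[0,1]$ is bounded at $-r^{-2}$ by
$$\cosh\{r\operatorname{arccosh}(1+2r^{-2})\}\le\cosh2<4 .$$
Applying this to every norm-one linear functional on $L^1$ gives
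$$
\mathbb E_P|f_x(s)|\le4\,\mathbb E_P|F|,\qquad\text{where }f_x(s)=\sum_Ir^{-2|I|}F_I(x)\prod_{j\in I}s_j .
$$

Now let $s$ be uniform. We use two standard forms of hypercontractivity (O'Donnell, 2014, Chapter 9). For $f$ of degree at most $r$ on the cube and $1\le p\le2$,
$$
\sum_I(p-1)^{|I|}\hat f(I)^2\le\|f\|_p^2,\qquad\|f\|_2\le e^r\|f\|_1 .
$$
Take $p=1+1/r$. Interpolation gives $\|f\|_p\le\|f\|_1^{1-\theta}\|f\|_2^\theta\le e^2\|f\|_1$, where $\theta=2/(r+1)$. Hence, for every $x$,
$$\Big(\sum_Ir^{-5|I|}F_I(x)^2\Big)^{1/2}\le e^2\,\mathbb E_s|f_x(s)| .$$
Since $4e^2<30$, integration proves (5).

By Cauchy-Schwarz and (5),
$$
|\mathbb E_QF-\mathbb E_PF|=\Big|\sum_{1\le|I|\le r}\mathbb E_P(F_Iq_I)\Big|\le30\epsilon\,\mathbb E_P|F| .
$$
The Hahn-Banach theorem in $L^1(P)$ provides $\phi$ with $\|\phi\|_\infty\le30\epsilon$ and $\mathbb E_P(\phi F)=\mathbb E_QF-\mathbb E_PF$ for all such $F$. In particular $\mathbb E_P\phi=0$. The measure
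$$
R=\frac{Q+(30\epsilon-\phi)P}{1+30\epsilon}
$$
is a probability measure with $\mathbb E_RF=\mathbb E_PF$ for all such $F$. It satisfies both stated bounds. $\square$

**LEMMA 7.5.** *Let $H$ be a pattern with $h=|H|_\infty$. Suppose that (3) holds, $rh\le1/2$ and $20\nu rh^2\le\log J$. Then there is an array, $r$-regular for $\mathrm{Id}$, in which any $r$ columns have i.i.d. standard Gaussian entries. Its law is within total variation distance $0.02$ of $Q_0=\mathbb E_A\mathrm N(0,\mathrm{Id}+H^A)^{\otimes\nu}$.*

**Proof.** Let $P$ be the law of a standard Gaussian array, regarded as a product over columns. Put $k_0=|A_0|$.

*Step 1: truncation.* Condition on $A$. Let $I$ be a set of at most $r$ pattern columns, of which $i\ge1$ are free. Let $L_I$ be their likelihood ratio with respect to $P$. We have $\|H_I\|\le1/2$ and $\|H_I\|_F^2\le2irh^2$, so
$$
\mathbb E_PL_I^2=\det(\mathrm{Id}-H_I^2)^{-\nu/2}\le\exp(\nu\|H_I\|_F^2)\le J^{i/10}.
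$$
Call the array *bad* if $L_I>J^{i/5}$ for some such $I$. By Markov's inequality, its probability of being bad under $Q_0$, given $A$, is at most
$$
(1+k_0)^r\sum_{i\ge1}(kJ^{-1/10})^i\le0.01,
$$
where the last step uses (3). On the bad event, replace all free columns by fresh standard Gaussian columns. Call the resulting law $Q$.

The columns in $A_0$ are standard Gaussian both before and after this replacement. So, given $A$, the part of $Q$ coming from the bad event is dominated by $P$. It follows that $Q\le Q_0+P$, and that the conditional marginal density on $I$ is at most $1+J^{i/5}$.

*Step 2: the components.* Now let $I=I_0\cup I_1$ be any nonempty set of at most $r$ columns, with $I_0\subset A_0$, $I_1\cap A_0=\varnothing$ and $|I_1|=i$. If $i=0$, then $q_I=0$.

Suppose $i\ge1$. Given $A$, the component indexed by $I$ vanishes unless the image of $A$ contains $I_1$, since otherwise one column is independent of the rest and standard Gaussian. The image contains $I_1$ with probability at most $(2k/J)^i$. Therefore
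$$
\|q_I\|_\infty\le2^{|I|+1}J^{i/5}(2k/J)^i,
$$
and
$$
\sum_{1\le|I|\le r}r^{5|I|}\|q_I\|_\infty^2\le4(1+4r^5k_0)^r\sum_{i\ge1}(16r^5k^2J^{-3/5})^i .
$$
Since $2\le r\le k$, condition (3) makes this at most $3000^{-2}$.

*Step 3: repair.* Lemma 7.4 gives a law $R$ with the required marginals and $\mathrm{TV}(R,Q_0)\le0.02$. Its rows have mean zero and covariance $\mathrm{Id}$ because $r\ge2$. Moreover $R\le Q_0+2P$ and $\mathrm{Id}+H^A\preceq2\,\mathrm{Id}$. Hence $\mathbb E_R\exp\{(u^\top X_t)^2/8\}\le4$ for unit vectors $u$. Jensen's inequality gives A2 with constant $4$. $\square$

**Proof of Theorem 3.3.** Apply Lemma 7.5 and then Lemma 7.1, with $\chi=1$. Given any $U\le\nu-T$, the panel consists of $T$ consecutive rows of the array. Its conditional law is then within $0.02$ of the stated mixture. The other values of $U$ have probability at most $0.02$. $\square$

**Proof of Theorem 4.1.** The assumptions give $r\log J\le n$. By (1),
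$$
\eta:=\max_{|I|\le m}\|\hat D_I\|\le Cm\sqrt{\log J/(rn)}
$$
with probability at least $1-J^{-2}$. Let $\tilde\Sigma$ be the minimizer and $D=\tilde\Sigma-\Sigma$. Then $\|D_I\|\le2\eta$ whenever $|I|\le m$.

Let $\Pi$ and $\Pi'$ set to zero the entries outside the blocks of $\Sigma$ and of $\tilde\Sigma$, respectively. Since $D$ is supported on the union of the two block patterns,
$$D=\Pi D+\Pi'D-\Pi\Pi'D .$$
Each term is block diagonal, and its blocks are principal submatrices of $D$ of size at most $m$. Thus $\|D\|\le6\eta$.

For the lower bound, put $h=c\sqrt{\log J/(rn)}$, so that $mh\le c$. For a set $S$ of size $m$, let $H_S$ have entries $h$ at distinct indices in $S$ and zeros elsewhere. Then $\Sigma_S=\mathrm{Id}+H_S\in\mathcal B_m$.

Draw the columns in $S$ with i.i.d. Gaussian rows of the corresponding covariance. Independently, draw the other $J-m$ columns by Lemma 7.5, with $A_0=\varnothing$, $k=m$ and the same equicorrelation pattern. The conditions of that lemma hold for small $c$ and large $C$.

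This array is $r$-regular for $\Sigma_S$. Its law is within $0.02$ of
$$\mathbb E_{S'}\,\mathrm N(0,\mathrm{Id}+H_S+H_{S'})^{\otimes\nu},$$
where $S'$ is a uniform $m$-set disjoint from $S$.

Now let $S$ be uniform as well. The pair $(S,S')$ is exchangeable, and the displayed Gaussian law is symmetric in it. Also $\|\Sigma_S-\Sigma_{S'}\|=(m-1)h$. An estimate cannot be at distance less than $(m-1)h/2$ from both matrices. By Lemma 7.1, its average probability of being that close to the truth is at most $1/2+0.04<2/3$. $\square$

**Proof of Theorem 4.2.** (a) For large $C$, on the event (1) we have $\max_j\hat\sigma_{jj}\le2\kappa$ and
$$
v^\top\hat\Sigma v\ge\|v\|_2^2/(2\kappa)\qquad\text{whenever }\|v\|_1\le4\sqrt k\,\|v\|_2 .
$$
Given such a design, a Gaussian union bound gives $\|T^{-1}\sum_t\varepsilon_tX_t\|_\infty\le\mu/2$ with probability at least $1-J^{-2}$.

The rest is the argument of Bickel, Ritov and Tsybakov (2009). Let $\hat\beta$ minimize $(2T)^{-1}\sum_t(y_t-b^\top X_t)^2+\mu\|b\|_1$. Put $v=\hat\beta-\beta$, and let $S$ be the support of $\beta$. Comparing the objective at $\hat\beta$ and at $\beta$ gives
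$$
v^\top\hat\Sigma v\le\mu(3\|v_S\|_1-\|v_{S^c}\|_1).
$$
Therefore $\|v\|_1\le4\sqrt k\|v\|_2$ and $\|v\|_2^2/(2\kappa)\le3\mu\sqrt k\|v\|_2$.

(b) For a $k$-set $S$, let $u_S=k^{-1/2}\mathbf 1_S$ and take $\beta=u_S$. Apply Lemma 7.5 with $A_0=S$ and the pattern
$$H=u_Su_{S'}^\top+u_{S'}u_S^\top,$$
where $S'$ is the position of the free labels. Here $\|H\|=1$ and $h=1/k$. The conditions of the lemma follow from $r\le k/2$, $n\le ck^2\log J/r$ and $J\ge k^{Cr}$.

Under $\mathrm N(0,\mathrm{Id}+H)$, the variable $(u_S-u_{S'})^\top X_t$ has variance zero. So under the comparison law, the joint distribution of design and response is symmetric in $(S,S')$. Finally, $\|u_S-u_{S'}\|_2=\sqrt2$. Averaging over $S$ as in the previous proof bounds the probability of $\|\hat\beta-\beta\|_2<1/\sqrt2$ by $0.54$. $\square$

**Proof of Corollary 5.1.** (i) Apply (2) to $\mathrm{Id}$ and $\mathrm{Id}+c\min(n^{-1/2},J^{-1})\mathbf 1\mathbf 1^\top$. For the upper bound, use $\hat\Sigma$, which has $\mathbb E\|\hat D\|_F^2\le CJ^2/n$, or the constant estimate $\mathrm{Id}$.

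(ii) Let $s=\operatorname{sign}(w)$, with $\operatorname{sign}(0)=0$. Apply (2) to $\mathrm{Id}$ and $\mathrm{Id}+cn^{-1/2}ss^\top$. The upper bound follows from $\mathbb E|w^\top\hat Dw|\le C\|w\|_1^2/\sqrt n$.

(iii) Put $h=c\sqrt{\log J/n}$, and let $\Delta_a$ have off-diagonal entries $h$ on block $a$ and zeros elsewhere. There are $N=J/m\ge\sqrt J$ blocks, so Theorem 3.2 applies with $\Sigma_0=\mathrm{Id}$ when $c$ is small. The hypotheses are $(m-1)h$ apart in operator norm. For the upper bound, set the entries of $\hat\Sigma$ outside the blocks to zero and use (1).

(iv) Let $m=\lfloor(n/\log J)^{1/(2\alpha+2)}\rfloor$, so that $2\le m\le\sqrt J$. Use the construction of (iii) on $\lfloor J/m\rfloor$ consecutive blocks. Since $mh\le c\,m^{-\alpha}$, the matrices belong to $\Theta$ and Theorem 3.2 applies. Their separation $(m-1)h$ has the stated order. For the upper bound, banding $\hat\Sigma$ at width $m$ gives error at most $(2m+1)|\hat D|_\infty+m^{-\alpha}$. $\square$

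## References

Alon, N., Goldreich, O. and Mansour, Y. (2003). Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters*, 88.

Alon, N. and Nussboim, A. (2008). $k$-wise independent random graphs. *Proceedings of FOCS*.

Babii, A., Ghysels, E. and Striaukas, J. (2021). High-dimensional Granger causality tests with an application to VIX and news. arXiv:1912.06307.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics*, 43.

Berthet, Q. and Rigollet, P. (2013). Computational lower bounds for sparse PCA. arXiv:1304.0828.

Bickel, P. J. and Levina, E. (2008a). Regularized estimation of large covariance matrices. *Annals of Statistics*, 36.

Bickel, P. J. and Levina, E. (2008b). Covariance regularization by thresholding. *Annals of Statistics*, 36.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37.

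Bourgain, J. (1980). Walsh subspaces of $L^p$ product spaces. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Cai, T. T., Zhang, C.-H. and Zhou, H. H. (2010). Optimal rates of convergence for covariance matrix estimation. *Annals of Statistics*, 38.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics*, 40.

Chen, X., Xu, M. and Wu, W. B. (2013). Covariance and precision matrix estimation for high-dimensional time series. *Annals of Statistics*, 41.

Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2024). Subexponential-time algorithms for sparse PCA. *Foundations of Computational Mathematics*, 24.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*, 19.

Fan, J., Zhang, J. and Yu, K. (2012). Vast portfolio selection with gross-exposure constraints. *Journal of the American Statistical Association*, 107.

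Hsieh, J.-T., Kane, D. M., Kothari, P. K., Li, J., Mohanty, S. and Tiegel, S. (2026). Rigorous implications of the low-degree heuristic. arXiv:2601.05850.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

O'Donnell, R. and Zhao, Y. (2018). On closeness to $k$-wise uniformity. *Proceedings of APPROX/RANDOM*.

Song, S. (2011). Dynamic large spatial covariance matrix estimation in application to semiparametric model construction via variable clustering: the SCE approach. arXiv:1106.3921.

Wong, K. C., Li, Z. and Tewari, A. (2020). Lasso guarantees for $\beta$-mixing heavy-tailed time series. *Annals of Statistics*, 48.
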